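\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}
\title{\bf Exact Stabilization Thresholds for the Chafee--Infante Equation with Nodal Feedback of Moderate Gain and for Its Finite Element Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the gain may be when the one-dimensional Chafee--Infante equation with mixed boundary conditions is controlled by piecewise constant feedback from one node in each cell of a uniform partition. Let $\gamma$ be the growth rate, $\nu$ the diffusion coefficient, $\mu$ the gain and $h$ the cell length. Singh and Kundu obtained stabilization and finite element error estimates assuming that $\mu h^2\le2\nu$ and that $\mu$ exceeds $2\gamma$ by a multiple of $\nu$. Keeping only the first assumption, we prove that zero is globally asymptotically stable if and only if $\gamma$ does not exceed a principal eigenvalue. We compute the least and the greatest value of this eigenvalue over all node positions, up to $O(\nu)$. The gain $\mu=\gamma$ suffices for all positions, and when $\mu h^2=2\nu$ the best positions need only $\mu\ge0.834\,\gamma$. We also find the exact threshold of the backward Euler scheme with linear elements on the same partition, for time steps $k\ge h^2/(3\nu)$. The two thresholds differ. This gives examples, with $\nu$ proportional to $h^2$, in which every exact solution decays exponentially while the long-time error is bounded below independently of $h$.
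\end{abstract}

\section{Introduction}
Let $N\ge1$, $h=1/N$ and $J_n=[(n-1)h,nh]$, and choose a node $x_n^*\in J_n$ for each $n$. We study the controlled Chafee--Infante (CI) equation
\begin{align}
y_t-\nu y_{xx}-\gamma y+\delta y^3&=-\mu I_hy,\qquad x\in(0,1),\ t>0,\label{eq}\\
y(0,t)=0,\quad y_x(1,t)&=0,\qquad y(\cdot,0)=y_0,\label{bc}
\end{align}
where $\nu,\gamma,\delta,\mu$ are positive constants and
\begin{equation}\label{Ih}
I_hv=\sum_{n=1}^Nv(x_n^*)\,\mathbf 1_{J_n}.
\end{equation}

This feedback was introduced by Azouani and Titi \cite{AT}, together with the wider class of operators satisfying $\norm{v-I_hv}\le c_ph\norm v_1$. Singh and Kundu \cite{SK} treat \eqref{eq}--\eqref{bc} under the conditions
\begin{equation}\label{SK}
\mu c_p^2h^2\le2\nu,\qquad \mu\ge2(\gamma+\nu),
\end{equation}
with $c_p=1$ for \eqref{Ih}, and obtain the decay rate $\mu/2-\gamma-\nu$. They discretize by linear elements, using the same $h$ for the mesh and for the feedback. For $\mu>2\gamma+3\nu$ they derive error bounds for the state and the control that decay exponentially in time. Our question is how far the lower bound on $\mu$ can be relaxed, for the equation and for the scheme.

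Smaller gains than the theory requires were seen to work in the computations of Lunasin and Titi \cite{LT}. Fridman and Blighovsky \cite{FB} analyze point measurements with piecewise constant actuators by means of Wirtinger's inequality and obtain sufficient conditions. In the present setting that inequality reads $\norm{v-I_hv}\le\frac{2h}{\pi}\norm{v_x}$. With it, the energy method gives stability for
\begin{equation}\label{wirt}
\gamma\le\mu-\frac{\mu^2h^2}{\pi^2\nu},
\end{equation}
and Poincar\'e's inequality adds at most $\pi^2\nu/4$ to the right-hand side. Carlson \cite{C} minimizes the gain for projection feedback over a class of Lipschitz nonlinearities. For a thermostat with a single sensor, Guidotti and Merino \cite{GM} study the maximal range of global stability with a Popov criterion. Time-uniform finite element estimates for related data assimilation schemes, under sufficient conditions on the gain, are given in \cite{GNT,DLR}. We know of no earlier necessary and sufficient condition for global stability of \eqref{eq}--\eqref{Ih}, or of its discretization, in the range of gains considered here.

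Except in Remark \ref{r:abstract}, Example \ref{ex:sub} and the Appendix, $I_h$ is given by \eqref{Ih} and we keep the first condition in \eqref{SK}:
\begin{equation}\label{m}
m:=\frac{\mu h^2}{\nu}\le2 .
\end{equation}
Under this assumption our results are the following.
\begin{itemize}
\item For every choice of nodes, zero is globally asymptotically stable if and only if $\gamma\le\Lambda$, where $\Lambda>\mu$ is the principal eigenvalue of $-\nu\partial_{xx}+\mu I_h$. For $\gamma<\Lambda$ the exact decay rate is $\Lambda-\gamma$ (Theorem \ref{t:main}).
\item The left endpoints are the worst nodes and give $\Lambda=\mu+O(\nu)$. The right endpoints are the best and give $\Lambda=\Lambda_*+O(\nu)$, where
\[
\mu=\Lambda_*\Big(1-\tan^2\frac{h\sqrt{\Lambda_*/\nu}}4\Big)
\]
(Theorem \ref{t:range}). At $m=2$ one has $\Lambda_*=1.199\ldots\mu$. Thus a gain below the growth rate by a fixed fraction can stabilize globally, although the full-state feedback $-\mu y$ requires $\gamma\le\mu+\pi^2\nu/4$.
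\item The finite element scheme on the partition $\{J_n\}$ has its own threshold $\Lambda_h$. It has a nonzero steady state if $\gamma>\Lambda_h$ (Theorem \ref{t:steady}). If $\gamma\le\Lambda_h$, all backward Euler solutions with time step $k\ge h^2/(3\nu)$ tend to zero (Theorem \ref{t:BE}).
\item For right endpoints, fixed $m$ and small $h$, the threshold $\Lambda_h$ is below $\Lambda$ by a fixed fraction of $\mu$. For fixed $\gamma$ inside this gap, the long-time error in the state and in the control is bounded below independently of $h$ (Theorem \ref{t:gap}; see Theorem \ref{t:gapBE} for the fully discrete state).
\end{itemize}
Example \ref{ex:sub} shows that linear stability no longer implies global stability at $m\approx6.36$. We do not determine where between $2$ and this value the implication first fails.

The proof uses the weight $\psi/\phi$, where $\phi$ and $\psi$ are the principal eigenfunctions of the operator and of its adjoint. This weight comes from the general relative entropy method of Michel, Mischler and Perthame \cite{MMP}. There the nonlocal term preserves positivity and adds to the dissipation. Here it has the opposite sign, and our main step is to show that diffusion absorbs it on every cell, for all nodes, in the whole range \eqref{m}. Informally, off-centre nodes help because they create a drift that carries perturbations away from the Dirichlet end. This is the familiar distinction between convective and absolute instability \cite{SS}. The effect of displaced observations on linear stability was studied for falling films in \cite{TGPP}.

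We use the following notation and conventions.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm\cdot$ are the $L^2$ inner product and norm, and $\norm\cdot_1$ is the $H^1$ norm. We put
\[
V=\{v\in H^1:v(0)=0\},\qquad a(u,v)=\nu(u_x,v_x)+\mu(I_hu,v).
\]
The operator $L=-\nu\partial_{xx}+\mu I_h$ acts on $H^2$ functions with the boundary conditions \eqref{bc}.
\item Since $a(v,v)\ge\frac\nu2\norm{v_x}^2-C\norm v^2$, the standard Galerkin argument (cf.\ \cite{AT}) gives for each $y_0\in L^2$ a unique weak solution $y\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);V)$ with $y_t\in L^2_{\rm loc}([0,\infty);V')$. Zero is \emph{globally asymptotically stable} if it is Lyapunov stable in $L^2$ and all solutions tend to it in $L^2$.
\item \emph{Cell units} are the variables $x/h$, $\nu t/h^2$ and $h(\delta/\nu)^{1/2}y$. In them the interval is $(0,N)$ and $\nu=h=\delta=1$. The gain is $m$, the growth rate is $g=\gamma h^2/\nu$, and eigenvalues are multiplied by $h^2/\nu$. Theorems are stated in the original variables.
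\end{itemize}

Section 2 treats the continuous problem. Section 3 introduces the discrete threshold and proves the lower bound for the error. Section 4 treats the fully discrete scheme, and Section 5 contains examples.

\section{Stabilization}
In this section we construct the weight, prove the stability criterion and then optimize over the nodes. We begin in cell units. For $\sqrt m\le\kappa\le\pi$ put
\[
\rho=\frac m{\kappa^2},\qquad \beta(s)=1-\rho(1-\cos\kappa s),\quad |s|\le1 .
\]
The quotient $(1-\cos\kappa s)/\kappa^2$ increases with $|s|$ and decreases with $\kappa$. Therefore
\begin{equation}\label{beta}
1\ge\beta(s)\ge\cos\sqrt m\ge e^{-m}.
\end{equation}
For the last inequality, note that $-\log\cos\sqrt m$ is convex in $m\in[0,2]$ and vanishes at $0$, and that $\cos\sqrt2>\frac7{45}>e^{-2}$.

\begin{lemma}\label{l:phi}
In cell units, there are $\kappa\in(\sqrt m,\pi)$ and $\phi\in H^2(0,N)$ such that $L\phi=\kappa^2\phi$, $\phi(0)=\phi'(N)=0$ and $\phi'>0$ on $[0,N)$.
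\end{lemma}
\begin{proof}
Let $\kappa\in[\sqrt m,\pi]$. A solution of $-v''+mv(x_n^*)=\kappa^2v$ on $J_n$ satisfies, for every $\xi\in J_n$,
\begin{equation}\label{rep}
v(x)=v(\xi)\cos\kappa(x-\xi)+v'(\xi)\frac{\sin\kappa(x-\xi)}\kappa+\rho\,v(x_n^*)\big(1-\cos\kappa(x-\xi)\big).
\end{equation}
Taking $\xi=x_n^*$, we see that the solutions form the space spanned by
\[
\rho+(1-\rho)\cos\kappa(x-x_n^*)\qquad\text{and}\qquad\sin\kappa(x-x_n^*).
\]
Let $\beta_n(x)=\beta(x-x_n^*)$, which is positive by \eqref{beta}. Differentiation shows that both functions solve
\begin{equation}\label{SL}
-\Big(\frac{v'}{\beta_n}\Big)'=\frac{\kappa^2-m}{\beta_n^2}\,v .
\end{equation}
So the nonlocal equation on $J_n$ is equivalent to the ordinary differential equation \eqref{SL}.

Consequently there is a unique $\phi_\kappa\in C^1[0,N]$ that solves the equation on every cell and has $\phi_\kappa(N)=1$ and $\phi_\kappa'(N)=0$. It depends continuously on $\kappa$, its zeros are simple, and $\phi_{\sqrt m}\equiv1$. Applying \eqref{SL} cell by cell from the right gives
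\begin{equation}\label{incr}
\kappa>\sqrt m\ \text{ and }\ \phi_\kappa>0\text{ on }(\xi,N]\quad\Longrightarrow\quad\phi_\kappa'>0\text{ on }[\xi,N).
\end{equation}

If $\phi_\pi$ were positive on $(N-1,N]$, then $\phi_\pi(x_N^*)\le1$ by \eqref{incr}. Formula \eqref{rep} with $\xi=N$ would then give $\phi_\pi(N-1)\le-1+2m/\pi^2<0$, a contradiction. So $\phi_\pi$ changes sign, and so does $\phi_\kappa$ for $\kappa$ near $\pi$.

Let $\kappa$ be the least parameter for which $\phi_\kappa$ has a zero in $[0,N]$. Then $\sqrt m<\kappa<\pi$ and $\phi_\kappa\ge0$. As zeros are simple, the only zero is at $0$. By \eqref{incr}, $\phi=\phi_\kappa$ has the stated properties.
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{l:w}
Let $\kappa$ and $\phi$ be as in Lemma \ref{l:phi}. There is a positive Lipschitz function $w$ on $[0,N]$, with $\max w\le e^{mN}\min w$, such that
\begin{equation}\label{key}
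a(v,wv)\ge\kappa^2(v,wv)\qquad\text{for all }v\in V.
\end{equation}
Moreover, $\psi=w\phi$ satisfies $a(v,\psi)=\kappa^2(v,\psi)$ for all $v\in V$.
\end{lemma}
\begin{proof}
\textbf{Part 1: the weight.} Write $\phi_n=\phi(x_n^*)$. The node $x_n^*$ cuts $J_n$ into two closed intervals, which we call arms. Each arm $H$ joins $x_n^*$ to an endpoint $i\in\{n-1,n\}$ of the cell. Arms of length zero are discarded. Define
\[
d_0=1,\qquad d_n\beta(n-x_n^*)=d_{n-1}\beta(x_n^*-n+1),
\]
and on each arm set
\[
\psi(x)=d_i\big[\phi(x)-\rho\phi_n\big(1-\cos\kappa(x-i)\big)\big].
\]
Then
\begin{equation}\label{ends}
\psi(i)=d_i\phi(i),\qquad\psi(x_n^*)=d_i\beta(x_n^*-i)\phi_n ,
\end{equation}
so $\psi$ is continuous on $[0,N]$.

On $H$ we have $\psi''+\kappa^2\psi=0$ and $\kappa|H|<\pi$. The two values in \eqref{ends} are positive, except that $\psi(0)=0$. Hence $\psi>0$ on $(0,N]$. Let $w=\psi/\phi$. Since $\phi'(0)>0$, this function extends to a positive Lipschitz function on $[0,N]$, and $w(i)=d_i$ at the end $i$ of each arm.

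On $H$ put $F=\psi\phi'-\phi\psi'$. From $\phi''+\kappa^2\phi=m\phi_n$ and the definition of $\psi$ we get
\begin{equation}\label{F}
F(i)=0,\qquad F'=m\phi_n\psi\ge0,\qquad(\log w)'=-\frac F{\phi\psi}.
\end{equation}
So $F$ has one sign on $H$, and $w$ is monotone there. If $\phi_n>0$, then $w(x_n^*)=\beta(x_n^*-i)w(i)$ by \eqref{ends}. The case $\phi_n=0$ occurs only for $x_1^*=0$, and then $w$ is constant on $J_1$. In both cases \eqref{beta} gives
\begin{equation}\label{trace}
\int_H\frac{|F|}{\phi\psi}\,dx=\log\frac{w(i)}{w(x_n^*)}\le m .
\end{equation}
On each cell, $w$ is thus smallest at the node and varies by a factor at most $e^m$. This proves $\max w\le e^{mN}\min w$.

\textbf{Part 2: an identity.} By density it suffices to prove \eqref{key} for smooth $v\in V$. Then $u=v/\phi$ is Lipschitz. On an arm of $J_n$ let $u_n=u(x_n^*)$ and $r=u-u_n$. Since $v=\phi u$ and $wv=\psi u$,
\[
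v'(wv)'=\phi\psi\,(u')^2+(\phi'\psi u^2)'-\phi''\psi u^2-Fuu'.
\]
The equation for $\phi$ and \eqref{F} now give
\begin{align*}
v'(wv)'+m\,v(x_n^*)\,wv-\kappa^2wv^2
&=\phi\psi\,(u')^2+(\phi'\psi u^2)'-Fuu'-F'ur\\
&=\phi\psi\,(r')^2-\tfrac12F'r^2+\Big(\phi'\psi u^2-\tfrac12F\,(u^2-u_n^2)\Big)'.
\end{align*}
The product $F\,(u^2-u_n^2)$ vanishes at both ends of the arm. The function $\phi'\psi u^2$ is continuous on $[0,N]$ and vanishes at $0$ and $N$. Integrating and summing over the arms, we find
\begin{equation}\label{ident}
a(v,wv)-\kappa^2(v,wv)=\sum_H\int_H\Big(\phi\psi\,(r')^2-\tfrac12F'r^2\Big)dx .
\end{equation}

\textbf{Part 3: a Hardy inequality.} As $r(x_n^*)=0$, the Cauchy--Schwarz inequality gives, for $x$ inside $H$,
\[
r(x)^2\le\Big|\int_{x_n^*}^x\frac{ds}{\phi\psi}\Big|\int_H\phi\psi\,(r')^2 .
\]
Multiply by $F'(x)\ge0$, integrate over $H$ and exchange the order of integration. The integral of $F'$ over the interval between $s$ and $i$ is $|F(s)|$. So \eqref{trace} yields
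\[
\int_HF'r^2\le\Big(\int_H\frac{|F|}{\phi\psi}\Big)\int_H\phi\psi\,(r')^2\le m\int_H\phi\psi\,(r')^2 .
\]
Because $m\le2$, every term of the sum in \eqref{ident} is nonnegative. This proves \eqref{key}.

\textbf{Part 4: the adjoint equation.} The nonnegative quadratic form $a(v,wv)-\kappa^2(v,wv)$ vanishes at $v=\phi$. Its first variation there is zero, that is,
\[
a(v,\psi)+a(\phi,wv)=2\kappa^2(v,\psi).
\]
Since $a(\phi,wv)=\kappa^2(v,\psi)$, the last assertion follows.
\end{proof}

In the original variables we set $\Lambda=\nu\kappa^2/h^2$, so that $\Lambda>\mu$. Applying \eqref{key} to the real and imaginary parts of an eigenfunction shows that every eigenvalue of $L$ has real part at least $\Lambda$.

\begin{theorem}\label{t:main}
Let $\mu h^2\le2\nu$, and let the nodes $x_n^*\in J_n$ be arbitrary. The zero solution of \eqref{eq}--\eqref{bc} is globally asymptotically stable if and only if $\gamma\le\Lambda$. More precisely:
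\begin{enumerate}
\item[(i)] Any two solutions with data in $L^2$ satisfy
\[
\norm{y(t)-\tilde y(t)}\le e^{\mu h/(2\nu)}e^{-(\Lambda-\gamma)t}\norm{y_0-\tilde y_0}.
\]
\item[(ii)] If $\gamma=\Lambda$, then $\norm{y(t)}\le Ct^{-1/2}$, with $C$ independent of $y_0$.
\item[(iii)] Let $\gamma\ne\Lambda$, and let $v\in L^2$ be nonnegative and nonzero. There are $c_1,\varepsilon_0>0$ such that the solution with $y_0=\varepsilon v$, $\varepsilon>0$, satisfies
\[
\norm{y(t)}\ge c_1\varepsilon e^{(\gamma-\Lambda)t}\qquad\text{whenever}\quad\varepsilon\max\{1,e^{(\gamma-\Lambda)t}\}\le\varepsilon_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Transfer $\phi,\psi,w$ to $(0,1)$. Write $\norm z_w^2=(z,wz)$ and $\sigma=\gamma-\Lambda$. Test the equation for $z=y-\tilde y$ with $wz\in V$. By \eqref{key},
\begin{equation}\label{energy}
\frac12\frac d{dt}\norm z_w^2+\delta\,(y^3-\tilde y^3,wz)\le\sigma\norm z_w^2 .
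\end{equation}
The cubic term is nonnegative and $mN=\mu h/\nu$, so (i) follows.

For (ii), take $\tilde y=0$. Since $\norm y_w^4\le(w,1)(w,y^4)$, inequality \eqref{energy} with $\sigma=0$ gives $\norm{y(t)}_w^2\le(w,1)/(2\delta t)$.

For (iii), inequality \eqref{energy} with $\tilde y=0$ gives
\[
\norm{y(t)}_w\le C\varepsilon e^{\sigma t},\qquad\int_0^te^{-2\sigma s}(w,y^4)\,ds\le C\varepsilon^2 .
\]
Testing \eqref{eq} with $\psi$ gives $\frac d{dt}(y,\psi)=\sigma(y,\psi)-\delta(y^3,\psi)$. Also $|(y^3,\psi)|\le\norm\phi_{L^\infty}\norm y_w(w,y^4)^{1/2}$. Hence
\begin{align*}
\big|e^{-\sigma t}(y(t),\psi)-\varepsilon(v,\psi)\big|&\le C\varepsilon\int_0^t(w,y^4)^{1/2}ds\\
&\le C\varepsilon^2\Big(\int_0^te^{2\sigma s}ds\Big)^{1/2}\le C\varepsilon^2\max\{1,e^{\sigma t}\}.
\end{align*}
As $(v,\psi)>0$, this proves (iii).

If $\gamma\le\Lambda$, then (i) and (ii) give global asymptotic stability. If $\gamma>\Lambda$, choose $t$ with $\varepsilon e^{\sigma t}=\varepsilon_0$ in (iii). Arbitrarily small data then reach the norm $c_1\varepsilon_0$, so zero is unstable.
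\end{proof}

We now optimize $\Lambda$ over the nodes. The following elementary lemma will serve for both the equation and the scheme.

\begin{lemma}\label{l:rec}
Let $0<b<1$, $-1<c<b$ and $G=1+\sqrt b-\sqrt{2+2c}$.
\begin{enumerate}
\item[(a)] Let $\ell\ge2$, $u_0\ge0$ and $u_1,\dots,u_\ell>0$. If $bu_{n+1}+u_{n-1}\le(1+2c-b)u_n$ for $1\le n<\ell$, then $G\le\pi^2/(2\ell^2)$.
\item[(b)] If $u_0=0$ and $u_1,\dots,u_N>0$ satisfy
\begin{equation}\label{rec}
bu_{n+1}+u_{n-1}=(1+2c-b)u_n\quad(1\le n<N),\qquad u_{N-1}=(1+c-b)u_N,
\end{equation}
then $G>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $z_n=b^{n/2}u_n$ and $X=(1+2c-b)/(2\sqrt b)$. Then
\[
1-X=G\cdot\frac{1+\sqrt b+\sqrt{2+2c}}{2\sqrt b},
\]
and the last factor is at least $1$.

In case (a) we have $z_{n+1}+z_{n-1}\le2Xz_n$. Multiplying by $\sin(n\pi/\ell)$ and summing by parts gives $X\ge\cos(\pi/\ell)\ge1-\pi^2/(2\ell^2)$. This proves (a).

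In case (b), set $z_{N+1}=cz_N/\sqrt b$, which is less than $z_N$. Then $z_{n+1}+z_{n-1}=2Xz_n$ for $1\le n\le N$. If $X\ge1$, the sequence is convex with $z_1>z_0$. It is then increasing, a contradiction. So $X<1$ and $G>0$.
\end{proof}

The function $\kappa^2(1-\tan^2(\kappa/4))$ increases on $[0,\pi/2]$ from $0$ to $\pi^2(\sqrt2-1)/2>2$. We may therefore define $\kappa_*\in(\sqrt m,\pi/2)$ and $\Lambda_*$ by
\begin{equation}\label{star}
\kappa_*^2\Big(1-\tan^2\frac{\kappa_*}4\Big)=m,\qquad\Lambda_*=\frac{\nu\kappa_*^2}{h^2}.
\end{equation}

\begin{theorem}\label{t:range}
Let $\mu h^2\le2\nu$. Then $\Lambda$ is a nondecreasing function of each node. Its minimum $\Lambda^-$, attained for $x_n^*=(n-1)h$, and its maximum $\Lambda^+$, attained for $x_n^*=nh$, satisfy
\[
\mu<\Lambda^-\le\mu+\frac{\pi^2\nu}4,\qquad\Lambda_*<\Lambda^+\le\Lambda_*+\pi^3\nu .
\]
\end{theorem}
\begin{proof}
Let tildes refer to a second set of nodes with $\tilde x_n^*\ge x_n^*$. By Lemma \ref{l:w}, and because $\phi$ is increasing,
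\begin{equation}\label{mono}
(\tilde\Lambda-\Lambda)(\phi,\tilde\psi)=\tilde a(\phi,\tilde\psi)-a(\phi,\tilde\psi)=\mu\sum_n\big(\phi(\tilde x_n^*)-\phi(x_n^*)\big)\int_{J_n}\tilde\psi\ \ge0 .
\end{equation}
For left endpoints and $v=\sin(\pi x/2)$ we have $I_hv\le v$. Thus $\Lambda^-(v,\psi)=a(v,\psi)\le(\mu+\pi^2\nu/4)(v,\psi)$.

For right endpoints we use cell units. Put $u_n=\phi(n)$, $c=\cos\kappa$ and $b=\beta(1)$. Since $\sqrt m<\kappa<\pi$, we have $0<b<1$ and $-1<c<b$. Formula \eqref{rep} with $\xi=n$, on the cells to the left and to the right of $n$, gives
\[
u_{n-1}=(1+c-b)u_n-\phi'(n)\frac{\sin\kappa}\kappa,\qquad bu_{n+1}=cu_n+\phi'(n)\frac{\sin\kappa}\kappa .
\]
Together with $\phi'(N)=0$, these identities give \eqref{rec}.

Now regard $G=1+\sqrt{\beta(1)}-2\cos(\kappa/2)$ as a function of $\kappa^2\in[m,\pi^2]$. Since $\beta(1)$ increases with $\kappa$,
\[
\frac{dG}{d(\kappa^2)}\ge\frac{\sin(\kappa/2)}{2\kappa}\ge\frac1{2\pi}.
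\]
With $D=\cos(\kappa/2)$ we have $b=1-2\rho(1-D^2)$, and therefore
\begin{equation}\label{D}
b-(2D-1)^2=2(1-D^2)\Big(\frac{2D}{1+D}-\rho\Big).
\end{equation}
As $2D/(1+D)=1-\tan^2(\kappa/4)$, and $2D>1$ at $\kappa_*$, it follows that $G$ vanishes at $\kappa_*$.

By Lemma \ref{l:rec}, the eigenvalue satisfies $\kappa>\kappa_*$, and $\kappa^2-\kappa_*^2\le\pi^3/N^2$ if $N\ge2$. For $N=1$ the same bound follows from $\kappa<\pi$. Multiplying by $\nu N^2$ completes the proof.
\end{proof}

\begin{corollary}\label{c:gain}
Let $\mu h^2\le2\nu$.
\begin{enumerate}
\item[(a)] If $\mu\ge\gamma$, every choice of nodes stabilizes globally and exponentially. If $\mu<\gamma-\pi^2\nu/4$, the left endpoints leave zero unstable.
\item[(b)] Suppose also that $h\sqrt{\gamma/\nu}\le\pi/2$, and put
\[
\mu_*(\gamma)=\gamma\Big(1-\tan^2\frac{h\sqrt{\gamma/\nu}}4\Big).
\]
If $\mu\ge\mu_*(\gamma)$, the right endpoints stabilize globally and exponentially. If $\mu<\mu_*(\gamma)-\pi^3\nu$, every choice of nodes leaves zero unstable.
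\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems \ref{t:main} and \ref{t:range}. For (b), note that $\mu_*(\Lambda_*)=\mu$ and that $\mu_*$ is increasing with derivative at most $1$.
\end{proof}

\begin{remark}
The unweighted $L^2$ norm cannot serve as a Lyapunov function up to the threshold. For $v=\sin(\pi x/2)$, Wirtinger's inequality gives $a(v,v)\le(\mu+\mu h+\pi^2\nu/4)\norm v^2$. So the norm of some small solutions initially grows once $\gamma>\mu+\mu h+\pi^2\nu/4$. The factor $e^{\mu h/(2\nu)}$ in Theorem \ref{t:main} allows for this transient growth. It tends to $1$ as $h\to0$ with $\mu$ and $\nu$ fixed, but it equals $e^N$ when $m=2$.
\end{remark}

\begin{remark}\label{r:abstract}
The improvement uses the form \eqref{Ih} and does not follow from the approximation property alone. Let $I_h$ be the orthogonal projection onto the first $j$ modes $\sin((i-\frac12)\pi x)$, and let $\omega=(j+\frac12)\pi$. The approximation property holds on $V$ with $c_ph=(1+\omega^2)^{-1/2}$. If $\mu c_p^2h^2=2\nu$, the next mode is linearly unstable as soon as $\gamma>\nu\omega^2=\mu/2-\nu$. For the abstract class, the second condition in \eqref{SK} is therefore sharp when the first is an equality.
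\end{remark}

\begin{remark}\label{r:neu}
For Neumann conditions at both ends, the proofs of Lemma \ref{l:w} and Theorem \ref{t:main} apply with $V=H^1$, $\phi\equiv1$ and $\kappa=\sqrt m$. Under \eqref{m}, zero is then globally asymptotically stable if and only if $\gamma\le\mu$, whatever the nodes.
\end{remark}

\section{Finite Element Approximation}
In this section we locate the threshold above which the spatial discretization has a nonzero steady state, and we compare it with $\Lambda$.

Let $S_h\subset V$ consist of the continuous functions that are affine on each $J_n$. The semi-discrete scheme of \cite{SK} on this mesh determines $y_h(t)\in S_h$ by
\begin{equation}\label{semi}
(y_{ht},\chi)+a(y_h,\chi)-\gamma(y_h,\chi)+\delta(y_h^3,\chi)=0\qquad\text{for all }\chi\in S_h .
\end{equation}
As in \cite{SK}, the initial value is the elliptic projection of $y_0$. In one dimension this is the piecewise linear interpolant of $y_0$.

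We work in cell units and write $x_n^*=n-1+\theta_n$ with $0\le\theta_n\le1$. A function $Y\in S_h$ is identified with the vector of its values $Y_n=Y(n)$, $1\le n\le N$, and $Y_0=0$. Let $\varphi_n$ be the hat functions, and define the matrices
\[
M_{ij}=(\varphi_j,\varphi_i),\qquad T(\lambda)_{ij}=a(\varphi_j,\varphi_i)-\lambda M_{ij}.
\]
Computing the entries gives
\begin{equation}\label{T}
(T(\lambda)Y)_n=q_n(Y_n-Y_{n-1})-p_{n+1}(Y_{n+1}-Y_n)-(\lambda-m)(1,\varphi_n)Y_n ,
\end{equation}
where the middle term is absent for $n=N$, and
\[
p_n=1+\frac\lambda6-\frac{m\theta_n}2,\qquad q_n=1+\frac\lambda6-\frac{m(1-\theta_n)}2 .
\]
For $\lambda\ge m$, assumption \eqref{m} implies
\begin{equation}\label{pq}
p_n,q_n\ge\frac13,\qquad\frac14\le\frac{p_n}{q_n}\le4,\qquad\frac1{p_n}+\frac1{q_n}\le4 .
\end{equation}
In each inequality the extreme case is $\lambda=m=2$ with $\theta_n\in\{0,1\}$.

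\begin{lemma}\label{l:disc}
There are $\lambda_h>m$ and a vector $\Phi$ with $0<\Phi_1<\dots<\Phi_N$ such that $T(\lambda_h)\Phi=0$. With $p_n,q_n$ evaluated at $\lambda_h$, put $w_0=w_1=1$ and $w_nq_n=w_{n-1}p_n$ for $n\ge2$. Then the vector $\Psi_n=w_n\Phi_n$ satisfies $T(\lambda_h)^{\top}\Psi=0$.
\end{lemma}
\begin{proof}
By \eqref{T} and \eqref{pq}, the matrix $T(m)$ is irreducibly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse therefore has positive entries \cite[Chapter 3]{V}. By Perron's theorem, $T(m)^{-1}M$ has a unique eigenvalue $r>0$ with a positive eigenvector $\Phi$. Take $\lambda_h=m+1/r$.

Reading \eqref{T} from $n=N$ downwards gives $\Phi_n>\Phi_{n-1}$. Finally, $\operatorname{diag}(w_1,\dots,w_N)\,T(\lambda_h)$ is symmetric, which gives the equation for $\Psi$.
\end{proof}

In the original variables we define
\begin{equation}\label{sharp}
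\Lambda_h=\frac{\nu\lambda_h}{h^2},\qquad\Lambda_\sharp=\frac{\nu\lambda_\sharp}{h^2},\qquad\lambda_\sharp=\frac{12+m-\sqrt{(12-m)^2-3m^2}}2 .
\end{equation}

\begin{theorem}\label{t:drange}
Let $\mu h^2\le2\nu$. Then $\Lambda_h$ exceeds $\mu$ and is nondecreasing in each node. Its maximum $\Lambda_h^+$, attained for $x_n^*=nh$, satisfies
\[
\Lambda_\sharp<\Lambda_h^+\le\Lambda_\sharp+8\pi^2\nu .
\]
Moreover, $\mu<\Lambda_\sharp<\Lambda_*$.
\end{theorem}
\begin{proof}
Monotonicity follows from \eqref{mono} with $\Phi,\tilde\Psi$ in place of $\phi,\tilde\psi$.

Let all $\theta_n=1$. After division by $1+\lambda/6$, the system $T(\lambda)u=0$ is \eqref{rec} with
\begin{equation}\label{bch}
b=1-\frac{m/2}{1+\lambda/6},\qquad c=\frac{1-\lambda/3}{1+\lambda/6}.
\end{equation}
The last equation of \eqref{rec} requires $1+c-b\ge0$ at $\lambda_h$. Hence $\lambda_h\le3+3m/2\le6$. For $m<\lambda\le6$ we have $0<b<1$ and $-1<c<b$. The quantity $G$ of Lemma \ref{l:rec} becomes
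\[
G_h(\lambda)=1+\sqrt b-2D_h,\qquad D_h=\Big(\frac{12-\lambda}{12+2\lambda}\Big)^{1/2}.
\]
Since $b$ increases with $\lambda$,
\[
G_h'(\lambda)\ge\frac9{D_h(6+\lambda)^2}\ge\frac1{16}\qquad\text{on }[m,6].
\]

At $\lambda=m$ we have $b=c<1$, so $G_h(m)<0$. Lemma \ref{l:rec} gives $G_h(\lambda_h)>0$. Thus $G_h$ has exactly one zero in $[m,6]$, and it lies in $(m,\lambda_h)$. At this zero $(1+2c-b)^2=4b$, which simplifies to
\[
(\lambda-m)(12-\lambda)=\tfrac34m^2 .
\]
The larger root of this equation exceeds $6$, so the zero is $\lambda_\sharp$. For $N\ge2$, Lemma \ref{l:rec}(a) gives $\lambda_h-\lambda_\sharp\le8\pi^2/N^2$. For $N=1$ this follows from $\lambda_h\le6$.

It remains to show that $G_h(\kappa_*^2)>0$. Put $s=\kappa_*/2<1$. At $\lambda=\kappa_*^2$,
\[
D_h^{-2}-1=\frac{s^2}{1-s^2/3}\le s^2+\frac23s^4<\tan^2s .
\]
Hence $D_h>\cos s$, and by \eqref{star} we get $2D_h/(1+D_h)>m/\lambda$. The number $b$ in \eqref{bch} equals $1-2(m/\lambda)(1-D_h^2)$. So identity \eqref{D} holds with $D=D_h$ and $\rho=m/\lambda$. It gives $\sqrt b>2D_h-1$, as required.
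\end{proof}

\begin{theorem}\label{t:steady}
Let $\mu h^2\le2\nu$, let the nodes be arbitrary, and let $\gamma>\Lambda_h$. Then \eqref{semi} has a steady state $Y^*\in S_h$ that is positive on $(0,1]$.
\end{theorem}
\begin{proof}
In cell units we seek a zero of the map $\mathcal F$ given by $\mathcal F_n(Y)=(T(g)Y)_n+(Y^3,\varphi_n)$. Consider a cell adjacent to the mesh point $n$. Let $x^*$ be its node, let $r=Y_n$, and let $s$ be the value of $Y$ at its other end. The contribution of this cell to $\mathcal F_n(Y)$ is
\begin{equation}\label{cell}
r-s+\frac m2Y(x^*)-\frac g6(2r+s)+\frac1{20}\big(4r^3+3r^2s+2rs^2+s^3\big).
\end{equation}

Let $B=(5g/3)^{1/2}$ and $Y\in[0,B]^N$. If $r=0$, then $Y(x^*)\le s$, and \eqref{cell} is at most $-gs/12$. If $r=B$, then \eqref{cell} is at least $-\frac g6(2B+s)+\frac g{12}(4B+3s)\ge0$. Thus $\mathcal F_n\le0$ on the face $Y_n=0$, and $\mathcal F_n\ge0$ on the face $Y_n=B$. Since $\mathcal F$ is Lipschitz on the cube, the map $Y\mapsto Y-\varsigma\mathcal F(Y)$ sends the cube into itself for small $\varsigma>0$.

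By Lemma \ref{l:disc},
\[
\Psi^\top\mathcal F(Y)=(\lambda_h-g)(Y,\Psi)+(Y^3,\Psi).
\]
This is nonpositive if $0\le Y\le(g-\lambda_h)^{1/2}$. Choose $\varepsilon>0$ so small that this bound holds whenever $Y\ge0$ and $\Psi^\top Y\le2\varepsilon$, and that the set
\[
K=\{Y\in[0,B]^N:\Psi^\top Y\ge\varepsilon\}
\]
is not empty. Decrease $\varsigma$ so that $\varsigma|\Psi^\top\mathcal F|\le\varepsilon$ on the cube. The map then sends the compact convex set $K$ into itself. Brouwer's theorem gives a zero $Y^*\in K$ of $\mathcal F$.

If $Y_n^*=0$ for some $n\ge1$ and a neighbouring value were positive, then $\mathcal F_n(Y^*)<0$ by the bound above. As $Y^*\neq0$, all $Y_n^*$ with $n\ge1$ are positive.
\end{proof}

\subsection{A Lower Bound for the Error}
We now show that the error estimates of \cite{SK} cannot be extended to the whole range in which the feedback stabilizes. The ratios $\Lambda_\sharp/\mu=\lambda_\sharp/m$ and $\Lambda_*/\mu=\kappa_*^2/m$ depend only on $m$.

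\begin{theorem}\label{t:gap}
Fix $m\in(0,2]$, $\mu>0$, $\delta>0$ and $\gamma\in(\Lambda_\sharp,\Lambda_*)$. For each $N$ let $\nu=\mu h^2/m$ and $x_n^*=nh$. Then every solution of \eqref{eq}--\eqref{bc} decays exponentially, at a rate greater than $\Lambda_*-\gamma$.

However, there are $c_0>0$ and $N_0$ with the following property. For every $N\ge N_0$ there is $y_0\in C^\infty[0,1]$, with $y_0(0)=y_0'(1)=0$, for which the solution of \eqref{semi} is stationary and
\[
\lim_{t\to\infty}\norm{y(t)-y_h(t)}\ge c_0,\qquad\limsup_{t\to\infty}\norm{I_hy(t)-I_hy_h(t)}\ge c_0 .
\]
\end{theorem}
\begin{proof}
The decay follows from Theorems \ref{t:main} and \ref{t:range}. For large $N$ we have $\Lambda_\sharp+8\pi^2\nu<\gamma$. Theorems \ref{t:drange} and \ref{t:steady} then provide a positive steady state $Y^*$. We bound it from below.

In cell units, $g=m\gamma/\mu$ is independent of $N$ and lies in $(\lambda_\sharp,6)$. Choose $\eta>0$ with $g'=g-\eta^2>\lambda_\sharp$. Then choose an integer $\ell\ge2$ with $\pi^2/(2\ell^2)<G_h(g')$. Suppose that $Y^*\le\eta$ at $\ell+1$ consecutive mesh points. At each inner one of these points,
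\[
(T(g')Y^*)_n=(T(g)Y^*)_n+\eta^2(Y^*,\varphi_n)\ge\mathcal F_n(Y^*)=0 .
\]
This contradicts Lemma \ref{l:rec}(a), applied with \eqref{bch} at $\lambda=g'$. Hence at least $\lfloor N/(\ell+1)\rfloor$ of the values $Y_n^*$ exceed $\eta$.

Returning to the original variables multiplies $Y^*$ by $(\mu/(m\delta))^{1/2}$, which is independent of $N$. In these variables
\[
\norm{I_hY^*}^2=h\sum_n(Y_n^*)^2,\qquad\norm{Y^*}^2\ge\frac h6\sum_n(Y_n^*)^2 .
\]
So both norms exceed a fixed $c_0>0$ for large $N$.

Take a smooth $y_0$ that satisfies the boundary conditions and agrees with $Y^*$ at the mesh points. Then $y_h(t)\equiv Y^*$, while $\norm{y(t)}\to0$. This gives the first limit. Testing \eqref{eq} with $y$ shows that $\int_t^{t+1}\norm{y_x}^2ds\to0$. Thus $I_hy\to0$ along a sequence of times, which gives the second.
\end{proof}

\begin{remark}
In Theorem \ref{t:gap} the diffusion coefficient varies with $h$, as \eqref{m} permits. The theorem says nothing against convergence as $h\to0$ with all coefficients fixed. For each single $N\ge N_0$, it excludes every error bound of the form $Ce^{-\alpha t}$ with $\alpha>0$, however large $C$ is.
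\end{remark}

\section{Backward Euler Method}
In this section we prove that $\Lambda_h$ is the exact global threshold of the fully discrete scheme when the time step is not too small. Given $Y^0\in S_h$ and a time step $k>0$, the scheme of \cite{SK} determines $Y^j\in S_h$ by
\begin{equation}\label{BE}
\frac1k(Y^j-Y^{j-1},\chi)+a(Y^j,\chi)-\gamma(Y^j,\chi)+\delta\big((Y^j)^3,\chi\big)=0\qquad\text{for all }\chi\in S_h .
\end{equation}
With $\chi=Y^j$, the quartic term makes the left-hand side positive on large spheres. So each step has a solution by Brouwer's theorem.

The product of a weight with a function in $S_h$ need not lie in $S_h$. We therefore weight the values at the mesh points. The next lemma shows that the cubic term keeps its sign.

\begin{lemma}\label{l:pos}
Let $P,z,\chi$ be affine on $[0,1]$, with $\chi(0)=w_0z(0)$ and $\chi(1)=w_1z(1)$. Suppose that $w_0,w_1>0$ and $\frac14\le w_1/w_0\le4$. Then $\int_0^1P^2z\chi\,dx>0$, unless $P\equiv0$ or $z\equiv0$.
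\end{lemma}
\begin{proof}
Let $r=P(0)$ and $s=P(1)$. Then
\[
60\int_0^1P^2z\chi\,dx=w_0A_0\,z(0)^2+(w_0+w_1)A\,z(0)z(1)+w_1A_1\,z(1)^2,
\]
where
\[
A_0=12r^2+6rs+2s^2,\qquad A=3r^2+4rs+3s^2,\qquad A_1=2r^2+6rs+12s^2 .
\]
If $P\not\equiv0$, then $A_0,A_1>0$. Moreover,
\[
A_0A_1-2A^2=6(r^2+3rs+s^2)^2+50r^2s^2\ge0 .
\]
Since $(w_0+w_1)^2\le\frac{25}4w_0w_1$, we obtain $(w_0+w_1)^2A^2\le\frac{25}8w_0w_1A_0A_1<4w_0w_1A_0A_1$. The quadratic form is therefore positive definite.
\end{proof}

\begin{theorem}\label{t:BE}
Let $\mu h^2\le2\nu$ and $k\ge h^2/(3\nu)$, and let the nodes be arbitrary. All solutions of \eqref{BE} tend to zero if and only if $\gamma\le\Lambda_h$.

If $0\le\alpha\le\Lambda_h-\gamma$ and $1/k+\alpha\le3\nu/h^2$, then any two solutions satisfy
\[
\|Y^j-\tilde Y^j\|\le C(1+\alpha k)^{-j}\|Y^0-\tilde Y^0\|,
\]
where $C$ depends only on $\nu$, $\mu$, $h$ and the nodes. In particular, solutions are unique for $\gamma\le\Lambda_h$.
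\end{theorem}
\begin{proof}
If $\gamma>\Lambda_h$, the steady state of Theorem \ref{t:steady} solves \eqref{BE}.

Now let $\gamma\le\Lambda_h$, and pass to cell units. Let $\tau=\nu k/h^2$, and keep the letter $\alpha$ for the rescaled rate. Then $s:=1/\tau+\alpha\le3$. Put $Z=Y^j-\tilde Y^j$ and $Z^-=Y^{j-1}-\tilde Y^{j-1}$. With the notation of Lemma \ref{l:disc}, define
\[
U_n=Z_n/\Phi_n,\qquad\chi_n=w_nZ_n=\Psi_nU_n .
\]

By \eqref{pq}, Lemma \ref{l:pos} applies on every cell. With $P=1$ it gives $(Z,\chi)\ge0$. Since $\xi^3-\zeta^3=\frac12\big(\xi^2+\zeta^2+(\xi+\zeta)^2\big)(\xi-\zeta)$, it also gives
\[
R:=\big((Y^j)^3-(\tilde Y^j)^3,\chi\big)\ge0 .
\]
Test the difference of the two equations with $\chi$, and use $\lambda_h-g\ge\alpha$. We obtain
\begin{equation}\label{step}
s(Z,\chi)+\chi^\top T(\lambda_h)Z+R\le\frac1\tau(Z^-,\chi).
\end{equation}

The matrix with entries $\Psi_iT(\lambda_h)_{il}\Phi_l$ is symmetric and has zero row sums. Hence
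\begin{equation}\label{dir}
\chi^\top T(\lambda_h)Z=\sum_{n=2}^Nw_nq_n\Phi_{n-1}\Phi_n(U_n-U_{n-1})^2 .
\end{equation}
Introduce the positive definite quadratic forms
\[
E(Z)=\sum_{i,l}M_{il}\Psi_i\Phi_lU_l^2,\qquad E^*(Z)=\sum_{i,l}M_{il}\Psi_i\Phi_lU_i^2 .
\]
As $M_{n-1,n}=\frac16$, we have
\begin{equation}\label{mass}
(Z,\chi)=\frac12\big(E(Z)+E^*(Z)\big)-\frac1{12}\sum_{n=2}^N(w_{n-1}+w_n)\Phi_{n-1}\Phi_n(U_n-U_{n-1})^2 .
\end{equation}
By \eqref{pq},
\[
w_{n-1}+w_n=w_nq_n\Big(\frac1{p_n}+\frac1{q_n}\Big)\le4w_nq_n .
\]
Because $s\le3$, the sum \eqref{dir} dominates $s$ times the term subtracted in \eqref{mass}. The entries of $M$ are nonnegative, so the Cauchy--Schwarz inequality gives $(Z^-,\chi)\le(E^*(Z)E(Z^-))^{1/2}$. Thus \eqref{step} implies
\[
\frac s2\big(E(Z)+E^*(Z)\big)+R\le\frac1\tau\big(E^*(Z)E(Z^-)\big)^{1/2}\le\frac s2E^*(Z)+\frac1{2s\tau^2}E(Z^-).
\]
Consequently
\begin{equation}\label{contr}
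E(Z)+\frac2sR\le(1+\alpha\tau)^{-2}E(Z^-).
\end{equation}
Iterating, and using the equivalence of $E^{1/2}$ with $\norm\cdot$ on $S_h$, proves the estimate.

Finally take $\alpha=0$ and $\tilde Y^j=0$. Summing \eqref{contr} over $j$ shows that $R\to0$. By Lemma \ref{l:pos}, $R$ is then a positive definite quartic form in $Y^j$. Hence $Y^j\to0$, also when $\gamma=\Lambda_h$.
\end{proof}

Refining the time step does not remove the error found in Theorem \ref{t:gap}.

\begin{theorem}\label{t:gapBE}
In the setting of Theorem \ref{t:gap}, let $N\ge N_0$ and $0<k<1/(\gamma-\mu)$. Take the same $y_0$, and let $Y^0$ be its interpolant. Then \eqref{BE} has a unique solution, and
\[
\lim_{j\to\infty}\|y(jk)-Y^j\|\ge c_0 .
\]
\end{theorem}
\begin{proof}
For right endpoints and $v\in S_h$, a computation on each cell gives
\[
a(v,v)=\mu\norm v^2+\Big(\nu-\frac{\mu h^2}{12}\Big)\norm{v_x}^2+\frac{\mu h}4v(1)^2\ge\mu\norm v^2 .
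\]
The difference $Z$ of two solutions of one step therefore satisfies $(1/k+\mu-\gamma)\norm Z^2\le0$. So the solution is unique, and $Y^j=Y^*$ for all $j$. The conclusion follows as in Theorem \ref{t:gap}.
\end{proof}

\begin{remark}
The restriction $k\ge h^2/(3\nu)$ in Theorem \ref{t:BE} is used only to absorb the last term of \eqref{mass}. We have not proved that $\gamma\le\Lambda_h$ is sufficient for smaller time steps or for \eqref{semi}. Its necessity holds in all cases.
\end{remark}

\begin{remark}
For Neumann conditions, the proof of Theorem \ref{t:BE} applies on the mesh points $0,\dots,N$ with $\Phi\equiv1$, $\lambda_h=m$ and $w_nq_n=w_{n-1}p_n$ for all $n\ge1$. For $\gamma>\mu$ there are nonzero constant steady states. The discrete threshold is thus $\mu$, as in Remark \ref{r:neu}, and there is no gap.
\end{remark}

\section{Examples}
This section evaluates the formulas above. No simulation is involved. Table \ref{tab} lists the largest admissible ratio $\gamma/\mu$, with terms of order $\nu/\mu$ omitted.

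\begin{table}[ht]
\centering
\caption{Admissible ratios $\gamma/\mu$. The first two rows are sufficient conditions, and the last three are sharp. For the scheme, $k\ge h^2/(3\nu)$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$m=\mu h^2/\nu$ & $0.5$ & $1$ & $1.5$ & $2$\\
\midrule
Condition \eqref{SK} & $0.500$ & $0.500$ & $0.500$ & $0.500$\\
Energy method \eqref{wirt} & $0.949$ & $0.899$ & $0.848$ & $0.797$\\
\midrule
Equation, worst nodes & $1$ & $1$ & $1$ & $1$\\
Scheme, best nodes ($\Lambda_\sharp/\mu$) & $1.033$ & $1.069$ & $1.109$ & $1.155$\\
Equation, best nodes ($\Lambda_*/\mu$) & $1.034$ & $1.076$ & $1.128$ & $1.199$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Let $h=0.02$, $\nu=0.01$, $\mu=50$, $\gamma=59$ and $\delta>0$. Then $m=2$, and \eqref{SK} covers only $\gamma\le24.99$. Theorems \ref{t:range} and \ref{t:drange} give
\[
\Lambda^-<50.03,\qquad\Lambda_h^+\le25\big(7-\sqrt{22}\big)+0.08\pi^2<58.6,\qquad\Lambda^+>59.9 .
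\]
With left endpoints, zero is unstable, as it is under the full-state feedback $-50y$. With right endpoints, every solution of the CI equation decays like $e^{-0.9t}$ or faster. Yet the finite element scheme has a positive steady state for every choice of nodes and every time step.
\end{example}

The last example shows that Theorem \ref{t:main} needs some upper bound on $m$.

\begin{example}\label{ex:sub}
Let $N=1$, $x_1^*=1$ and $\nu=\delta=1$. Put $\kappa=6\pi/5$ and $\mu=\kappa^2/\sqrt5=6.355\ldots$. All eigenvalues of $L$ are real, and the least is $\kappa^2$. Nevertheless, there are values $\gamma<\kappa^2$ for which \eqref{eq}--\eqref{bc} has a nonzero steady state. For these values zero is linearly exponentially stable but not globally attracting. The proof is in the Appendix.
\end{example}

\section*{Appendix}
We verify Example \ref{ex:sub}. Write $c=\cos\kappa=-(1+\sqrt5)/4$ and $s=\sin\kappa$. The choice of $\mu$ means that $\kappa^2c+\mu(1-c)=0$.

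\textbf{Part 1: the spectrum.} Solving $Lv=zv$ from the end $x=1$ shows that the eigenvalues are the zeros of the entire function $f(z)/z$, where
\[
f(z)=(z-\mu)\cos\sqrt z+\mu .
\]
On the circles $|z|=(2\pi\ell)^2$, $\ell\in\mathbb N$, the modulus $|\cos\sqrt z|$ is bounded below. By Rouch\'e's theorem, $f$ has exactly $2\ell+1$ zeros inside such a circle when $\ell$ is large. One of them is $z=0$.

Consider the intervals $\sqrt z\in[2\pi j+\frac\pi2,\,2\pi j+\frac{3\pi}2]$ for $0\le j<\ell$. At both ends of each, $f=\mu>0$. For $j\ge1$, the value at the midpoint is $2\mu-(2j+1)^2\pi^2<0$, so the interval contains two zeros. For $j=0$ we have $f(\kappa^2)=0$, and the derivative with respect to $\sqrt z$ there is
\[
2\kappa c-(\kappa^2-\mu)s=-1.48\ldots<0 .
\]
So this interval contains a second zero, to the right of $\kappa$. We have found all $2\ell+1$ zeros. Hence the eigenvalues are real, and $\kappa^2$ is the least.

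\textbf{Part 2: the bifurcation.} The kernel of $L-\kappa^2$ is spanned by $\phi(x)=\cos\kappa(1-x)-c$. Let $\psi(x)=\sin\kappa x$. Integration by parts and the relation $\kappa^2c+\mu(1-c)=0$ give $(Lv,\psi)=\kappa^2(v,\psi)$ on the domain of $L$. As $L-\kappa^2$ is Fredholm of index zero, its range is $\psi^\perp$. Direct integration gives
\begin{align*}
\kappa(\phi,\psi)&=\tfrac12\kappa s-c(1-c)=0.355\ldots>0,\\
\kappa(\phi^3,\psi)&=\kappa s\Big(\frac38+\frac{3c^2}2\Big)-s^2\Big(\frac{13c}8+\frac{c^3}4\Big)-\frac{c(1-c)^4}4=-0.340\ldots<0 .
\end{align*}

The kernel is one-dimensional, the range has codimension one, and $\phi$ is not in the range. These are the hypotheses of the Crandall--Rabinowitz theorem \cite{CR} for the smooth map $(\gamma,y)\mapsto Ly-\gamma y+y^3$. The theorem gives steady states $y_\varepsilon=\varepsilon\phi+o(\varepsilon)$ in $H^2$ at parameters $\gamma_\varepsilon\to\kappa^2$. Pairing the equation with $\psi$ yields
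\[
\gamma_\varepsilon-\kappa^2=\frac{(y_\varepsilon^3,\psi)}{(y_\varepsilon,\psi)}=\varepsilon^2\Big(\frac{(\phi^3,\psi)}{(\phi,\psi)}+o(1)\Big),
\]
which is negative for small $\varepsilon\ne0$. \qed

\begin{thebibliography}{99}
\bibitem{AT} A. Azouani and E. S. Titi, Feedback control of nonlinear dissipative systems by finite determining parameters -- a reaction-diffusion paradigm, \emph{Evol. Equ. Control Theory} 3 (2014), 579--594.
\bibitem{C} E. Carlson, A study of varying strengths of enforcing correction to data in data assimilation schemes, arXiv:2612.44010 (2026).
\bibitem{CR} M. G. Crandall and P. H. Rabinowitz, Bifurcation from simple eigenvalues, \emph{J. Funct. Anal.} 8 (1971), 321--340.
\bibitem{DLR} A. Diegel, X. Li and L. G. Rebholz, Analysis of continuous data assimilation with large (or even infinite) nudging parameters, \emph{J. Comput. Appl. Math.} 456 (2025); arXiv:2408.00396.
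\bibitem{FB} E. Fridman and A. Blighovsky, Robust sampled-data control of a class of semilinear parabolic systems, \emph{Automatica} 48 (2012), 826--836.
\bibitem{GNT} B. Garc\'ia-Archilla, J. Novo and E. S. Titi, Uniform in time error estimates for a finite element method applied to a downscaling data assimilation algorithm for the Navier--Stokes equations, \emph{SIAM J. Numer. Anal.} 58 (2020), 410--429.
\bibitem{GM} P. Guidotti and S. Merino, On the maximal parameter range of global stability for a nonlocal thermostat model, \emph{J. Evol. Equ.} 21 (2021).
\bibitem{LT} E. Lunasin and E. S. Titi, Finite determining parameters feedback control for distributed nonlinear dissipative systems -- a computational study, \emph{Evol. Equ. Control Theory} 6 (2017), 535--557.
\bibitem{MMP} P. Michel, S. Mischler and B. Perthame, General relative entropy inequality: an illustration on growth models, \emph{J. Math. Pures Appl.} 84 (2005), 1235--1260.
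\bibitem{SS} B. Sandstede and A. Scheel, Absolute and convective instabilities of waves on unbounded and large bounded domains, \emph{Physica D} 145 (2000), 233--277.
\bibitem{SK} S. P. Singh and S. Kundu, Finite element analysis for the Chafee-Infante equation using distributed feedback control, arXiv:2512.00320 (2025).
\bibitem{TGPP} A. B. Thompson, S. N. Gomes, G. A. Pavliotis and D. T. Papageorgiou, Stabilising falling liquid film flows using feedback control, \emph{Phys. Fluids} 28 (2016); arXiv:1506.01593.
\bibitem{V} R. S. Varga, \emph{Matrix Iterative Analysis}, 2nd ed., Springer, 2000.
\end{thebibliography}
\end{document}
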